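\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Quadratic Convergence for Affine Phase Retrieval]{Quadratic Convergence for Affine Phase Retrieval via an Exact Error Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of B.~Gao's theorem that the resampled Newton method for affine phase retrieval converges quadratically. A scalar identity expresses the error after one step through two weighted sample covariance operators. H\"older's inequality bounds their means, and one concentration lemma bounds their fluctuations. The argument treats Gaussian measurements and admissible coded diffraction patterns (CDPs) together, and it includes the Gauss-Newton method. It needs no Lipschitz estimate for the Hessian, no covering argument and no eigenvalue computation. It also lowers the number of patterns per step from $O(\log^3 n)$ to $O(\log^2 n)$.
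\end{abstract}

\maketitle

\section{Introduction}

\subsection{Phase Retrieval and Its Affine Variant}
Phase retrieval asks for a vector $\vx\in\C^n$ given only the intensities $|\va_j^*\vx|^2$. Two random designs are standard in its theory: Gaussian vectors and coded diffraction patterns \cite{CDP,GKK}. Cand\`es, Li and Soltanolkotabi \cite{WF} analyzed gradient descent for both. The Gauss-Newton method was studied by Gao and Xu \cite{GaoXu} for real signals, by Huang \cite{Huang} for complex signals, and by Huang and Wang \cite{HuangWang} for coded diffraction patterns. These iterations all start from a carefully computed initial point.

In the affine variant \cite{GSWX}, a known bias is added before the modulus is taken. For a constant bias $b\in\C$, the data and the least-squares loss are
\begin{equation}\label{eq:loss}
y_j=|\va_j^*\vx+b|^2,\qquad f(\vz)=\frac1{2m}\sum_{j=1}^m\big(|\va_j^*\vz+b|^2-y_j\big)^2 .
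\end{equation}
Gao \cite[Theorems 3.1 and 3.2]{Gao} showed that, for a large enough bias, Newton's method with fresh samples at each step converges quadratically from the origin. For Gaussian vectors, Huang and Xu \cite{HuangXu} proved that $f$ is strongly convex on all of $\C^n$ and deduced linear convergence of gradient descent.

\subsection{Targets and Motivations}
Our target is a simpler proof of Gao's result. The only earlier proof we know is the one in \cite{Gao}, which establishes that the Hessian is positive definite and is Lipschitz along a segment. It computes the expected Hessian entry by entry in each model, and finds its spectrum by the Sherman--Morrison formula. It imports two concentration lemmas from \cite{WF} for the quadratic and quartic terms. The cubic terms are handled by a covering argument in the Gaussian model, and the corresponding details for CDPs are omitted.

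These steps can be avoided. Since $f$ is a polynomial, the remainder of a Newton step can be written down exactly, and it has the same form as the Hessian. A single estimate for operators of this form then suffices, and it does not distinguish between terms of different degrees.

\subsection{Contributions}
The proof has three ingredients.
\begin{itemize}
\item The identity $H(\vz_{k+1}-\vx)=M(\vz_k-\vx)$, with $H$ the Hessian and $M$ explicit, replaces the Lipschitz estimate and the integration along a segment.
\item H\"older's inequality bounds $\E H$ and $\E M$, and neither has to be computed.
\item One lemma gives the concentration of both operators in both models.
\end{itemize}
We recover the rate of \cite{Gao} under the same condition on $b$, with fewer patterns and a smaller failure probability. Beyond textbook facts on scalar random variables, the only result we quote is a general trace inequality of Tropp (Lemma \ref{lem:tropp}).

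\begin{remark}
The tools have well-known origins. The identity is an exact form of the Taylor remainder in the classical analysis of Newton's method; compare \cite{GaoXu} for Gauss-Newton. Treating a whole pattern as one random matrix goes back to \cite{CDP,GKK}. The concentration lemma uses the matrix Laplace transform method of Ahlswede and Winter \cite{AW}, and follows Tropp's approach to the matrix Bernstein inequality \cite{Tropp}. For the problem without bias, $O(\log^2n)$ patterns per Gauss-Newton step were already shown to suffice in \cite{HuangWang}.
\end{remark}

\subsection{Notations}
Throughout, $n\ge2$ and $\|\vx\|=1$. We regard $\C^n$ as a real Euclidean space of dimension $2n$, with $\langle\vv,\vv'\rangle=\Re(\vv^*\vv')$. Operators are real-linear, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. For $i=1,2$, the Orlicz norms are $\|Z\|_{\psi_i}=\inf\{K>0:\E\exp(|Z/K|^i)\le2\}$. They satisfy $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$ \cite[Lemma 2.7.7]{Vershynin}.

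\begin{definition}[Gaussian model]
The vectors $\va_1,\dots,\va_m$ are independent with law $\mathcal N(0,I_n/2)+\mathrm i\,\mathcal N(0,I_n/2)$.
\end{definition}

\begin{definition}[Admissible CDPs model]
Here $m=nL$, and the $\va_j$ are the columns of $D_1F,\dots,D_LF$, where $F=(e^{2\pi\mathrm i\nu\nu'/n})_{0\le\nu,\nu'<n}$. The matrices $D_l$ are diagonal, and their diagonal entries are independent copies of a variable $g$ with
\[
|g|\le\sqrt6,\qquad \E g=\E g^2=0,\qquad \E|g|^2=1,\qquad \E|g|^4=2,\qquad \mu:=\E\big[|g|^2g\big]=0 .
\]
\end{definition}

The condition $\mu=0$ follows from symmetry of $g$, which is part of admissibility in \cite{WF} and in the earlier version of \cite{Gao}. The revised version no longer lists symmetry, but its computation of the expected Hessian still uses $\mu=0$. Without this condition the one-step theorem is false (Remark \ref{rem:necessary}), although global convergence survives (Remark \ref{rem:skew}).

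\subsection{Organization}
Section \ref{sec2} describes the iterations and derives the error identity. Section \ref{sec3} proves two lemmas and then the convergence theorems, and Section \ref{sec4} concludes. The Appendix contains the trace inequality, some scalar moments, and two remarks on the hypotheses.

\section{Newton and Gauss-Newton Iteration}\label{sec2}

\subsection{Gradient and Hessian as Weighted Sums}
For real weights $\alpha_j$ and complex weights $\gamma_j$, define
\[
S(\alpha,\gamma)\vv=\frac1m\sum_{j=1}^m\big(\alpha_jq_j+\gamma_j\bar q_j\big)\va_j,\qquad q_j=\va_j^*\vv .
\]
This operator is self-adjoint, and its quadratic form is
\begin{equation}\label{eq:form}
\langle\vv,S(\alpha,\gamma)\vv\rangle=\frac1m\sum_{j=1}^m\Big(\alpha_j|q_j|^2+\Re(\gamma_j\bar q_j^{\,2})\Big).
\end{equation}
Given the current point $\vz_k$, put $\vh=\vz_k-\vx$ and
\[
s_j=\va_j^*\vz_k,\qquad t_j=\va_j^*\vx,\qquad p_j=\va_j^*\vh,\qquad u_j=b+s_j,\qquad r_j=|u_j|^2-y_j .
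\]
We drop the index $j$ when considering a single term. Since $y=|u-p|^2$,
\begin{equation}\label{eq:r}
r=\bar up+u\bar p-|p|^2=\Re\big((2b+s+t)\bar p\big).
\end{equation}
The Newton step ($\tau=1$) and the Gauss-Newton step ($\tau=0$) for \eqref{eq:loss} are
\begin{equation}\label{eq:step}
\vz_{k+1}=\vz_k-H^{-1}\Big(\frac1m\sum_{j=1}^mr_ju_j\va_j\Big),\qquad H=S(|u|^2+\tau r,\;u^2).
\end{equation}
These are the updates of \cite{Gao}. Indeed, the $2n\times2n$ Wirtinger matrices used there send $(\vv,\bar\vv)$ to $(H\vv,\overline{H\vv})$. Such pairs span $\C^{2n}$, so those matrices are invertible whenever $H$ is.

\subsection{The Error Identity}
By \eqref{eq:r},
\[
(|u|^2+\tau r)\,p+u^2\bar p-ru=\tau r\,p+up\,\bar p .
\]
Multiplying by $\va_j$ and averaging over $j$, we obtain from \eqref{eq:step}
\begin{equation}\label{eq:identity}
H(\vz_{k+1}-\vx)=M\vh,\qquad M=S(\tau r,\;up).
\end{equation}
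Both weights of $M$ contain a factor $p$ or $\bar p$. This is the source of the quadratic rate.

\subsection{The Method with Re-sampling}\label{sec:alg}
The full algorithm of \cite{Gao} divides the measurements into $T$ blocks of equal size, made of whole patterns in the CDPs model. It starts at $\vz_0=\mathbf0$, performs \eqref{eq:step} once with each block, and returns $\vz_T$. Thus $\vz_k$ is independent of the block that produces $\vz_{k+1}$.

\section{Convergence of the Newton/Gauss-Newton Method with Re-sampling}\label{sec3}

By \eqref{eq:identity}, we need a lower bound for $H$ and an upper bound for $M$. Lemma \ref{lem:mean} gives these in expectation, and Lemma \ref{lem:conc} transfers them to the sample. Every statement in this section holds in both models and for both values of $\tau$.

\subsection{Two Lemmas}

\begin{lemma}[Expectations]\label{lem:mean}
For fixed $\vx$ and $\vz_k$,
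\[
\E H\succeq(|b|^2-2)I,\qquad \|\E M\|\le(4\|\vz_k\|+2)\|\vh\| .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\vv$. We expand one term of \eqref{eq:form}, for $H$ and for $M$, by its degree in $(b,\bar b)$, and use the moments in Lemma \ref{lem:moments}. Degree two occurs only for $H$, where it contributes $|b|^2|q|^2+\Re(b^2\bar q^2)$, with mean $|b|^2$. The parts of degree one are
\begin{equation}\label{eq:linear}
2\Re\big(\bar b(s+\tau p)\big)|q|^2+2\Re(bs\bar q^2)\qquad\text{and}\qquad 2\tau\Re(\bar bp)|q|^2+\Re(bp\bar q^2),
\end{equation}
and both have mean zero. The parts of degree zero satisfy
\begin{align*}
\big((1+\tau)|s|^2-\tau|t|^2\big)|q|^2+\Re(s^2\bar q^2)&\ge-|t|^2|q|^2,\\
\big|\tau(|s|^2-|t|^2)|q|^2+\Re(sp\bar q^2)\big|&\le(2|s|+|t|)\,|p|\,|q|^2 .
\end{align*}
By Lemma \ref{lem:moments}(iii), the first right-hand side has mean at least $-2$, and the second has mean at most $2(2\|\vz_k\|+1)\|\vh\|$.
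\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Let $\alpha_j=\alpha(\va_j)$ and $\gamma_j=\gamma(\va_j)$ for fixed measurable functions $\alpha$ (real) and $\gamma$ (complex). Suppose that $\omega_j=|\alpha_j|+|\gamma_j|$ satisfies $\|\omega_j\|_{\psi_1}\le K$ for all $j$. For $0<\eta\le1$ there is a constant $C$, depending only on $\eta$, such that if
\begin{equation}\label{eq:samples}
m\ge Cn\log n\quad\text{(Gaussian model)}\qquad\text{or}\qquad L\ge C\log^2n\quad\text{(CDPs model)},
\end{equation}
then $S=S(\alpha,\gamma)$ satisfies $\|S-\E S\|\le\eta K$ with probability at least $1-5/n^4$.
\end{lemma}

\begin{proof}
By scaling, assume $K=1$, so that $\E e^{\omega_j}\le2$. Let $\vv$ be any fixed unit vector. By the hypothesis and Lemma \ref{lem:moments}(iv), the eighth moments of $\omega_j$ and $q_j=\va_j^*\vv$ are bounded by absolute constants. The Cauchy--Schwarz inequality therefore gives an absolute constant $c_1\ge1$ such that, for every random variable $Z\ge0$,
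\begin{equation}\label{eq:cs}
\E\big[Z\,\omega_j^i\,|q_j|^2\big]\le c_1(\E Z^2)^{1/2},\qquad i=1,2 .
\end{equation}

\noindent{\bfseries Step 1: Independent summands.}
The vectors $\va_j$ form $N$ i.i.d.\ groups of size $\ell$, where $(N,\ell)=(m,1)$ in the Gaussian model and $(N,\ell)=(L,n)$ in the CDPs model. Hence $S$ is the average of $N$ independent copies $X_i$ of
\[
X=B^*\Phi B,\qquad B\vv=\ell^{-1/2}(\va_j^*\vv)_{j\le\ell},\qquad \Phi\xi=(\alpha_j\xi_j+\gamma_j\bar\xi_j)_{j\le\ell}.
\]
Put $\kappa=2n+10\log m$ in the Gaussian model and $\kappa=6$ in the CDPs model. Then
\[
\PP(\|B\|^2>\kappa)\le m^{-5}.
\]
In the first case this is Markov's inequality with $\E e^{\|\va_1\|^2/2}=2^n$. In the second case the event is empty, because $F/\sqrt n$ is unitary.

Let $Y=X\mathbf1_{\{\|B\|^2\le\kappa\}}$, and define $Y_i$ likewise. With probability at least $1-n^{-4}$, we have $Y_i=X_i$ for all $i$. Taking $Z=\mathbf1_{\{\|B\|^2>\kappa\}}$ in \eqref{eq:cs} gives $\|\E X-\E Y\|\le c_1m^{-5/2}$, which is at most $\eta/2$ for large $C$. It remains to show that $\Delta=\frac1N\sum_i(Y_i-\E Y)$ satisfies $\PP(\|\Delta\|>\eta/2)\le4n^{-4}$.

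\noindent{\bfseries Step 2: The exponential moment.}
With $W=\max_{j\le\ell}\omega_j$, the factorization of $X$ gives
\[
\|Y\|\le\kappa W,\qquad \|Y\vv\|^2\le\frac\kappa\ell\sum_{j\le\ell}\omega_j^2|q_j|^2 .
\]
Set $\lambda=\eta/(4c_1\log(3\ell))$ and $\theta=\lambda/\kappa$. Since $2\lambda\le1$, Jensen's inequality gives $\E e^{2\lambda W}\le(\E e^W)^{2\lambda}\le(2\ell)^{2\lambda}\le4$. We apply the scalar inequality $e^\xi-1-\xi\le\frac12e^{|\xi|}\xi^2$ to the eigenvalues of $\theta Y$, and then \eqref{eq:cs} with $Z=e^{\lambda W}$:
\[
\E\big\langle\vv,(e^{\theta Y}-I-\theta Y)\vv\big\rangle\le\frac{\theta^2}2\,\E\big[e^{\lambda W}\|Y\vv\|^2\big]\le c_1\kappa\theta^2\le\frac{\theta\eta}4 .
\]
It follows that $\log\E e^{\theta Y}\preceq\E e^{\theta Y}-I\preceq\theta\,\E Y+\frac{\theta\eta}4I$. Using Lemma \ref{lem:tropp} once for each $Y_i$, we get
\[
\E\tr e^{N\theta\Delta}\le\tr\exp\big(N\log\E e^{\theta Y}-N\theta\,\E Y\big)\le2n\,e^{N\theta\eta/4}.
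\]
The same bound holds for $-\Delta$, by changing the signs of the weights. Markov's inequality now gives
\[
\PP(\|\Delta\|>\eta/2)\le4n\,e^{-N\theta\eta/4}=4n\exp\Big(-\frac{\eta^2}{16c_1}\cdot\frac N{\kappa\log(3\ell)}\Big).
\]
The last fraction equals $m/((2n+10\log m)\log3)$ or $L/(6\log(3n))$. Under \eqref{eq:samples} with $C$ large, it is at least $80c_1\eta^{-2}\log n$; in the Gaussian case we use $m/\log m\ge\sqrt m\ge\sqrt C\log n$. The probability is then at most $4n^{-4}$.
\end{proof}

\subsection{The Main Theorem}
The following statement contains \cite[Theorem 3.1]{Gao}.

\begin{theorem}\label{th:main}
Let $\|\vx\|=1$ and $\|\vz_k-\vx\|\le\sqrt\delta$, where $\delta>0$. Let the $\va_j$ follow the Gaussian model or the admissible CDPs model, independently of $(\vx,\vz_k)$, and suppose that
\[
|b|^2\ge\max\big\{25\sqrt\delta(1+\sqrt\delta),\ 4(2+\delta+2\sqrt\delta)\big\}.
\]
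Assume \eqref{eq:samples} with a sufficiently large constant $C$ depending only on $|b|$. Then, with probability at least $1-10/n^4$, the step \eqref{eq:step} is well defined and
\[
\|\vz_{k+1}-\vx\|\le\beta\|\vz_k-\vx\|^2\le\|\vz_k-\vx\|,\qquad \beta=\frac{25(1+\sqrt\delta)}{|b|^2}\le\frac1{\sqrt\delta}.
\]
\end{theorem}

\begin{proof}
Condition on $(\vx,\vz_k)$. The hypotheses give $|b|^2\ge8$, and each of $\|\vx\|$, $\|\vz_k\|$, $\|\vh\|$ is at most $1+\sqrt\delta\le|b|$. By Lemma \ref{lem:moments}(iv) and $\|b\|_{\psi_2}\le2|b|$,
\[
\|u\|_{\psi_2}\le13|b|,\qquad\|2b+s+t\|_{\psi_2}\le26|b|,\qquad\|p\|_{\psi_2}\le11\|\vh\| .
\]
In view of \eqref{eq:r}, Lemma \ref{lem:conc} applies to $H$ with $K=c_2|b|^2$ and to $M$ with $K=c_2|b|\|\vh\|$, where $c_2\ge1$ is an absolute constant.

Let $0<\eta\le1/4$. We use Lemma \ref{lem:conc} with $\eta/c_2$ in place of $\eta$, together with Lemma \ref{lem:mean}. With probability at least $1-10/n^4$,
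\[
H\succeq(|b|^2-2-\eta|b|^2)I\succeq\frac{|b|^2}2I,\qquad\|M\|\le\big(6+4\sqrt\delta+\eta|b|\big)\|\vh\| .
\]
On this event $H$ is invertible, and \eqref{eq:identity} yields
\begin{equation}\label{eq:rate}
\|\vz_{k+1}-\vx\|\le\frac{12+8\sqrt\delta+2\eta|b|}{|b|^2}\,\|\vz_k-\vx\|^2 .
\end{equation}
So far $C$ depends only on $\eta$. For $\eta=1/(2|b|)$, the numerator is $13+8\sqrt\delta\le25(1+\sqrt\delta)$. Finally, $\beta\sqrt\delta\le1$ by the hypothesis on $b$.
\end{proof}

The sample size in the Appendix of \cite{Gao} also grows with $|b|$, and the rate $\beta$ cannot hold with constants independent of $b$ (Remark \ref{rem:necessary}). For the convergence of the whole algorithm, an absolute constant is enough.

\begin{theorem}\label{th:global}
Let $\|\vx\|=1$, $|b|^2\ge50$ and $0<\epsilon<1$, and let $T\ge\log_2\log_2(2/\epsilon)$ be an integer. Suppose that the algorithm of Subsection \ref{sec:alg} receives at least $CTn\log n$ Gaussian measurements, or at least $CT\log^2n$ admissible patterns, where $C$ is a sufficiently large absolute constant. Then $\|\vz_T-\vx\|\le\epsilon$ with probability at least $1-10T/n^4$.
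\end{theorem}

\begin{proof}
Let $\rho_k=\|\vz_k-\vx\|$, so that $\rho_0=1$. For $\delta=1$ and $\eta=1/4$, the factor in \eqref{eq:rate} is $20/|b|^2+1/(2|b|)\le1/2$. Hence, conditionally on the earlier blocks, $\rho_k\le1$ implies $\rho_{k+1}\le\rho_k^2/2$ with probability at least $1-10/n^4$. Induction and a union bound give $\rho_T\le2\cdot2^{-2^T}\le\epsilon$ with the stated probability.
\end{proof}

This gives \cite[Theorem 3.2]{Gao}, including the endpoint $|b|^2=50$, where $\beta=1$ alone would give no decay. The factor $T$ from the union bound is absorbed there into the constant of the failure probability. Our failure probability is at most $10/n^3$ whenever $T\le n$.

\section{Conclusion}\label{sec4}
Quadratic convergence in affine phase retrieval follows from the identity \eqref{eq:identity}, four scalar estimates and one concentration lemma. The measurement model enters only through those estimates, the size of one independent group of measurements, and the norm of that group. This is why Gaussian vectors and coded diffraction patterns admit the same proof.

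\section{Appendix}

\begin{lemma}[Corollary 3.3 in \cite{Tropp}]\label{lem:tropp}
If $Q$ is a fixed self-adjoint matrix and $Y$ is a random self-adjoint matrix of the same size with $\E e^{\|Y\|}<\infty$, then $\E\tr\exp(Q+Y)\le\tr\exp(Q+\log\E e^Y)$.
\end{lemma}

\begin{lemma}\label{lem:moments}
In either model, fix $j$ and let $\zeta_i=\va_j^*\vv_i$ for fixed unit vectors $\vv_1,\dots,\vv_4$. Then
\begin{enumerate}
\item[(i)] $\E|\zeta_1|^2=1$ and $\E\zeta_1^2=0$;
\item[(ii)] $\E[\zeta_1\zeta_2\bar\zeta_3]=0$;
\item[(iii)] $\E|\zeta_1\zeta_2\zeta_3\zeta_4|\le2$;
\item[(iv)] $\|\zeta_1\|_{\psi_2}\le11$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $\va_j$ are independent, and each is a unimodular multiple of a copy of $g$. In the Gaussian model we take $g$ to be standard complex Gaussian, which satisfies the same moment identities. When a product is expanded, any term in which some coordinate occurs exactly once has mean zero. This gives (i), and also $|\E[\zeta_1\zeta_2\bar\zeta_3]|\le|\mu|$, which is (ii). Writing $v_\nu$ for the entries of $\vv_1$ and using $\E g^2=0$, we also get
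\[
\E|\zeta_1|^4=2\sum_\nu|v_\nu|^4+2\sum_{\nu\ne\nu'}|v_\nu|^2|v_{\nu'}|^2=2 .
\]
H\"older's inequality gives (iii). Finally, $\PP(|\zeta_1|>\xi)\le4e^{-\xi^2/24}$. For CDPs this is Hoeffding's inequality applied to the real and imaginary parts, and in the Gaussian model the tail equals $e^{-\xi^2}$. Integration gives $\E e^{|\zeta_1|^2/120}\le1+4\cdot24/96=2$, which proves (iv).
\end{proof}

The two remarks below concern the hypotheses. They are not used in the proofs above.

\begin{remark}\label{rem:necessary}
Theorem \ref{th:main} needs both a constant depending on $b$ and the condition $\mu=0$. Take $\tau=\delta=1$, $\vz_k=\mathbf0$, $\vx=(1,0,\dots,0)^\top$ and a real $b\ge\sqrt{50}$. The theorem then asserts $\|\vz_{k+1}-\vx\|\le50/b^2$. Let $g_j$ be the first entry of $\va_j$. Whenever the step is defined, the first entry of \eqref{eq:identity} gives
\[
\|H\|\,\|\vz_{k+1}-\vx\|\ge\Big|bV+\frac1m\sum_j|g_j|^4\Big|,\qquad V=\frac1m\sum_j|g_j|^2(2g_j+\bar g_j).
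\]
In the Gaussian model with $m,n$ fixed, $V\ne0$ almost surely and $\|H\|=O(b^2)$. So the asserted bound almost surely fails for all large $b$.

Now consider patterns that satisfy every condition except $\mu=0$. Then $\|H\|\le6\max_j(2b^2+|r_j|)\le18b^2$. The law of $V$ does not depend on $n$, and $V\to2\mu+\bar\mu$ in probability as $L\to\infty$. Thus
\[
\|\vz_{k+1}-\vx\|\ge\frac{|\mu|b/2-36}{18b^2}
\]
with probability tending to one. Fixing a large $b$ and letting $n\to\infty$ with $L=\lceil C\log^3n\rceil$ contradicts the asserted bound, for every $C$. Such patterns exist. Let $g$ take each of the values $\pm\mathrm i/\sqrt2$ with probability $1/5$, each of $\pm\mathrm i\sqrt3$ with probability $1/20$, the value $\sqrt3$ with probability $1/10$, and $\pm1/\sqrt2$ with probabilities $1/5\mp\sqrt6/20$. Then $\mu=\sqrt3/4$.
\end{remark}

\begin{remark}\label{rem:skew}
Theorem \ref{th:global} holds without $\mu=0$ if $T\ge5+\log_2\log_2(2/\epsilon)$. Choose a unimodular $\sigma$ with $\sigma\mu=|\mu|$. By Cauchy--Schwarz, $|\mu|=\E[(|g|^2-1)\Re(\sigma g)]\le1/\sqrt2$, so $|\mu||b|\le|b|^2/10$. The condition $\mu=0$ was used only for the terms \eqref{eq:linear}. We bound these by $|\E[\zeta_1\zeta_2\bar\zeta_3]|\le|\mu|$ instead, and take $\eta=0.01$ in the proof of Theorem \ref{th:main}. For $\|\vh\|\le1$ this gives, with probability at least $1-10/n^4$,
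\[
H\succeq\big(0.95-0.2\|\vz_k+\tau\vh\|-0.2\|\vz_k\|\big)|b|^2I,\qquad\|M\|\le\big(0.35+0.08\|\vz_k\|\big)|b|^2\|\vh\| .
\]
At $\vz_0=\mathbf0$ we get $\rho_1\le0.35/0.75=7/15$. If $\rho_k\le1/2$, we get $\rho_{k+1}\le(0.47/0.25)\rho_k^2\le2\rho_k^2$. Hence $2\rho_T\le(14/15)^{2^{T-1}}\le2^{-2^{T-5}}\le\epsilon$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AW} R.~Ahlswede and A.~Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.

\bibitem{CDP} E.~J. Cand\`es, X.~Li and M.~Soltanolkotabi, Phase retrieval from coded diffraction patterns, \emph{Appl. Comput. Harmon. Anal.} 39 (2015), 277--299.

\bibitem{WF} E.~J. Cand\`es, X.~Li and M.~Soltanolkotabi, Phase retrieval via Wirtinger flow: theory and algorithms, \emph{IEEE Trans. Inform. Theory} 61 (2015), 1985--2007.

\bibitem{Gao} B.~Gao, Affine phase retrieval via second-order methods, arXiv:2201.11001. An earlier version is titled \emph{The Newton method for affine phase retrieval}.

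\bibitem{GSWX} B.~Gao, Q.~Sun, Y.~Wang and Z.~Xu, Phase retrieval from the magnitudes of affine linear measurements, \emph{Adv. in Appl. Math.} 93 (2018), 121--141.

\bibitem{GaoXu} B.~Gao and Z.~Xu, Phaseless recovery using the Gauss--Newton method, \emph{IEEE Trans. Signal Process.} 65 (2017), 5885--5896.

\bibitem{GKK} D.~Gross, F.~Krahmer and R.~Kueng, Improved recovery guarantees for phase retrieval from coded diffraction patterns, \emph{Appl. Comput. Harmon. Anal.} 42 (2017), 37--64.

\bibitem{Huang} M.~Huang, Asymptotic quadratic convergence of the Gauss-Newton method for complex phase retrieval, arXiv:2406.09903.

\bibitem{HuangWang} M.~Huang and T.~Wang, The Gauss--Newton method for phase retrieval from coded diffraction patterns, arXiv:2610.18021.

\bibitem{HuangXu} M.~Huang and Z.~Xu, Strong convexity of affine phase retrieval, arXiv:2204.09412.

\bibitem{Tropp} J.~A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

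\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
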